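# SMOOTHED COMPLEXITY OF THE KKT REFORMULATION FOR BILEVEL MULTIOBJECTIVE PROBLEMS WITH NONLINEAR AND NONCONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The KKT reformulation of a bilevel multiobjective problem with $q$ lower level constraints splits into $2^q$ branches. We count the branches that contain a bilevel feasible point, after the lower level has been perturbed by a linear term and by right-hand sides drawn uniformly from $[-\sigma,\sigma]$. The data are $C^2$ functions. A constant $L\le 1/\sigma$ bounds the feasible sets and the derivatives, and quantifies the constraint qualification. Fix the number $n$ of upper level variables and the number $r$ of lower level objectives. We prove that the expected count is polynomial in the remaining dimensions, $L$ and $1/\sigma$ in two cases. The first is a convex lower level with a uniform Slater condition, where the exponent of $1/\sigma$ is $2n+r-1$ and cannot be lowered. The second is a nonconvex lower level with uniformly independent active gradients, where the exponent is at most $3(n+r-1)$. The hypotheses cannot be mixed: with convex constraints, a uniform Slater condition and one nonconvex objective, the count can be exponential in $q$ for every perturbation, while $L$ and $1/\sigma$ are polynomial in $q$.

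**Key words:** *bilevel programming, multiobjective programming, KKT reformulation, active sets, smoothed analysis*

**Mathematics Subject Classification:** *90C29, 90C31, 90C33, 90C60*

## 1 Introduction

In a bilevel multiobjective optimization problem (BMOP), a leader and a follower each pursue several objectives. Li, Wan and Zhao [10] obtained two necessary optimality conditions for this problem when the follower is convex. One comes from the KKT system of the scalarized lower level, and the other from its optimal value function. They proposed these conditions as a basis for algorithms.

A basic obstacle to such algorithms is combinatorial. Complementarity splits the KKT reformulation into $2^q$ branches, and the optimality conditions depend on the branch. We ask how many branches the follower really uses.

We consider the optimistic problem

$$\min_{x,y}\ F(x,y)\quad \text{s.t.}\quad x\in X,\ \ y\in\psi(x).\tag{1.1}$$

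Here $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$, the set $X\subset\mathbb R^n$ is nonempty and compact, and $\psi(x)$ is the set of global weakly efficient solutions of

$$\min_y\ f(x,y)+\langle\gamma,y\rangle\mathbf 1\quad\text{s.t.}\quad g(x,y)\le\beta .\tag{1.2}$$

The maps $f$ and $g$ are $C^2$ with values in $\mathbb R^r$ and $\mathbb R^q$, and $\mathbf 1$ is the vector of ones. The pair $(\beta,\gamma)$ is a small perturbation.

In the worst case exponentially many active sets occur, already for a linear program with one parameter [13]. Bilevel linear programming is NP-complete with one upper level variable [18]. Genericity theorems [1, 17] show that almost every perturbation gives nondegeneracy, but they do not bound the number of active sets.

Such bounds are the subject of smoothed analysis, introduced by Spielman and Teng [16]. The work closest to ours is that of Bach, Black, Huiberts and Kafer [2] and Bach and Huiberts [3]. They bound the length of a one-parameter path of optimal bases of a linear program, using randomness in both the objective and the constraints. Perturbing the objective alone does not suffice for general linear programs [5]. Several parameters or objectives have been treated for integral polytopes [8] and for binary problems [12, 15]. All these bounds concern polyhedral or finite feasible sets. We know of no published bound for curved constraints or for the global solutions of general smooth nonconvex problems.

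Let $N$ be the number of branches that contain a feasible point of (1.1). Put $\nu=n+m+r+q$, let $L$ be the constant of Definition 2.1, and let the perturbation be uniform of size $\sigma\le1/L$. We prove the following.

* For a convex lower level with a uniform Slater condition, $\mathbb E N\le100\,(45L^4\nu^3/\sigma)^{2n+r-1}$. The exponent of $1/\sigma$ is optimal (Theorems 5.1 and 5.2).
* For a lower level with bounded second derivatives and uniformly independent active gradients, $\mathbb EN\le55\,(110L^6\nu^5/\sigma)^{3(n+r-1)}$. No convexity is needed, and only $\gamma$ has to be random (Theorem 6.1).
* With a nonconvex objective, convex constraints and a uniform Slater condition, there is no polynomial bound, even for $n=r=1$ (Theorem 6.4).

From [2, 3] we take the idea of using the noise to obtain large multipliers and large slacks. For a nonlinear constraint, the change of $\gamma$ that increases a multiplier depends on the unknown solution, so it is not a translation of the probability space. We therefore work with pairs $(\gamma,y)$, where this change is a volume-preserving shear. The resulting lemma is a nonlinear counterpart of the isolation arguments of discrete optimization [4].

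Section 2 states the assumptions, and Section 3 decomposes BMOP into branches. Section 4 proves the counting lemma. Sections 5 and 6 treat the convex and the nonconvex lower level.

## 2 Preliminaries

This section fixes the perturbation model and records some elementary estimates.

### 2.1 Notation and assumptions

We allow $n=0$ and assume $m,r,q\ge1$. The Euclidean norm is $|\cdot|$, and $B_t$ is the closed ball of radius $t$ about the origin. Derivatives without a subscript are taken in all variables. The indicator vector of $I\subset\{1,\dots,q\}$ is $\mathbf 1_I$, and $I^c$ is the complement of $I$. We put
$$Z=\{z\in\mathbb R^r: z\ge0,\ \langle z,\mathbf 1\rangle=1\},$$
and $\Pi$ denotes the orthogonal projection of $\mathbb R^r$ onto $\mathbf 1^\perp$.

A feasible point is *weakly efficient* if no feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and strictly better in one. Local efficiency is defined in the usual way.

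**Definition 2.1.** For constants $1\le R\le L$ we use the following conditions.

* **(A)** $X\subset B_R$. If $x\in X$ and $g(x,y)\le(2/L)\mathbf 1$, then $|y|\le R$. On $B_R\times B_{R+1}$, the quantities $|\nabla f_i|$, $|\nabla g_j|$ and $\|\nabla^2g_j\|$ are at most $L$.
* **(C)** Each $f_i(x,\cdot)$ is convex for $x\in X$.
* **(S)** For $x\in X$, each $g_j(x,\cdot)$ is convex, and $g(x,\hat y)\le-(2/L)\mathbf 1$ for some $\hat y$.
* **(H)** $\|\nabla^2f_i\|\le L$ on $B_R\times B_{R+1}$.
* **(LI)** If $x\in X$ and $g(x,y)\le(2/L)\mathbf 1$, then $|\sum_j\lambda_j\nabla_yg_j(x,y)|\ge|\lambda|/L$ for all $\lambda$ supported on $\{j:g_j(x,y)\ge-2/L\}$.

Conditions (S) and (LI) quantify Slater's condition and the linear independence constraint qualification (LICQ). Suppose that $\{(x,y):x\in X,\ g(x,y)\le t\mathbf 1\}$ is bounded for some $t>0$. By compactness, (A) and (H) then hold for a suitable $R$ and all large $L$. So does (S) or (LI), if the corresponding classical condition holds throughout the unperturbed problem.

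From now on $0<\sigma\le1/L$. The entries of $(\beta,\gamma)$ lie in $[-\sigma,\sigma]$, and when random they are independent and uniform. In particular $|\gamma|\le\sqrt\nu$.

### 2.2 Elementary estimates

We use two standard facts. A subset of a $d$-dimensional ball of radius $t$ can be covered by $(1+2t/s)^d$ closed balls of radius $s$ centered in the subset. Also, $q$ affine functions on a $d$-dimensional affine space take at most $(q+1)^d$ sign vectors without zero entries.

The KKT system of (1.2) is
$$\sum_i z_i\nabla_yf_i(x,y)+\gamma+\sum_j\mu_j\nabla_yg_j(x,y)=0,\qquad z\in Z,\quad\mu\ge0,\tag{2.1}$$
$$g(x,y)\le\beta,\qquad\langle\mu,g(x,y)-\beta\rangle=0.\tag{2.2}$$

**Lemma 2.2.** *Assume (A) and let $x\in X$.*

(i) *Under (S) or (LI), every $y\in\psi(x)$ satisfies (2.1)–(2.2) with some $(z,\mu)$.*

(ii) *Under (C) and (S), every solution of (2.1)–(2.2) has $y\in\psi(x)$ and $\sum_j\mu_j\le4L^3\sqrt\nu$.*

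(iii) *Under (LI), every solution of (2.1)–(2.2) has $\sum_j\mu_j\le2L^2\nu$.*

(iv) *Under (LI), let $g(x,v)\le\beta+s\mathbf 1$ with $0\le s\le1/(2L^3\nu)$. Then there is $v'$ with $g(x,v')\le\beta$ and $|v'-v|\le2sL\sqrt\nu$.*

*Proof.* (i) The Fritz John conditions hold at $y$, and either qualification excludes $z=0$.

(ii) By convexity, $y$ minimizes the Lagrangian. Hence it minimizes the weighted sum over the feasible set and is weakly efficient. Comparing the Lagrangian at $y$ and $\hat y$ gives $L^{-1}\sum_j\mu_j\le2L(L+\sqrt\nu)\le4L^2\sqrt\nu$.

(iii) By (2.1) and (LI), $|\mu|\le L(L+\sqrt\nu)\le2L^2\sqrt\nu$.

(iv) Let $J=\{j:g_j(x,v)\ge-2/L\}$. By (LI) there is $d$ with $|d|\le L\sqrt\nu$ and $\langle\nabla_yg_j(x,v),d\rangle=-1$ for $j\in J$. Put $v'=v+2sd$, so that $|v'-v|\le L^{-2}$. For $j\in J$, Taylor's formula gives
$$g_j(x,v')\le\beta_j-s+2s^2L^3\nu\le\beta_j.$$
For $j\notin J$ we have $g_j(x,v')\le-1/L\le\beta_j$. □

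## 3 The decomposition of BMOP

We now define the quantity to be estimated and relate it to optimality conditions.

**Definition 3.1.** For $I\subset\{1,\dots,q\}$, the *branch* $M_I=M_I(\beta,\gamma)$ is the set of $(x,y,z,\mu)$ that satisfy $x\in X$, $y\in\psi(x)$, (2.1), and
$$g_j(x,y)=\beta_j\ \ (j\in I),\qquad\mu_j=0\ \ (j\notin I).$$
The number of nonempty branches is $N=N(\beta,\gamma)$.

By Lemma 2.2(i), under (S) or (LI) each feasible point of (1.1) lifts to the branch indexed by its active set. Thus $N$ bounds the number of active sets on the whole graph of $\psi$. It does not depend on $F$, so the leader may have any number of objectives.

**Proposition 3.2.** *Assume (A), and either (C) and (S), or (LI).*

(i) *For each $I$, the graph of $(\beta,\gamma)\mapsto M_I(\beta,\gamma)$ over $[-\sigma,\sigma]^{q+m}$ is compact.*

(ii) *A feasible point $(\bar x,\bar y)$ is locally efficient for (1.1) if and only if, for every $I$, every point $(\bar x,\bar y,z,\mu)\in M_I$ is locally efficient for $F$ on $M_I$.*

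*Proof.* (i) Boundedness follows from (A) and Lemma 2.2. For closedness, only the condition $y\in\psi(x)$ needs attention. In the convex case it follows from (2.1)–(2.2). Under (LI), suppose that the limit of a sequence in the graph is strictly dominated by a feasible point $v$. Lemma 2.2(iv) gives feasible points of the nearby problems that converge to $v$. These strictly dominate the late terms of the sequence, a contradiction.

(ii) Necessity holds because each branch projects into the feasible set of (1.1). Conversely, suppose that feasible points dominating $(\bar x,\bar y)$ converge to it. A subsequence lifts to a single branch and converges in that branch. Its limit is not locally efficient there. □

Part (ii) is a form of the known relation between a bilevel problem and its lifted reformulations [6, 7, 10]. Part (i) shows that $N$ is measurable.

**Remark 3.3.** In the convex case, $y\in\psi(x)$ can be replaced by $g(x,y)\le\beta$ in Definition 3.1. The nonempty branches are then exactly the nonempty pieces of the KKT reformulation (4.1) of [10]. So BMOP is a disjunction of $N$ programs without complementarity constraints.

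In the nonconvex case the condition $y\in\psi(x)$, which plays the role of the value function constraint, is essential for our bound. For the objective $-|y|^2/2$ on $[-1,1]^m$, each of the $3^m$ faces carries a KKT point under every small perturbation.

## 4 A counting lemma

Both upper bounds rest on the lemma of this section. Put
$$Q=[-\sigma,\sigma]^m,\qquad\rho=\frac{\sigma}{5L\nu},\qquad T=\frac{\rho}{L\nu^2}.\tag{4.1}$$
Assume (A). Fix $x_0\in X$, a nonempty compact set $D\subset B_R\subset\mathbb R^m$, a continuous function $h:D\to\mathbb R$, and $\delta\in(0,1]$. Define
$$\varepsilon=\frac{\rho\delta^2}{\nu},\qquad H_\gamma(v)=h(v)+\langle\gamma,v\rangle,\qquad G_I(v)=T\sum_{j\in I}g_j(x_0,v).\tag{4.2}$$
On $B_{R+1}$, both $|\nabla G_I|$ and $\|\nabla^2G_I\|$ are at most $\rho/\nu$.

**Definition 4.1.** A pair $(\gamma,w)\in Q\times D$ is *$I$-admissible* if
$$H_\gamma(w)\le\min_DH_\gamma+\varepsilon\quad\text{and}\quad G_I(w)\ge\max_DG_I-\varepsilon.$$

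We use the shear $S_I$ and the regularized objective $\hat H_c$ given by
$$S_I(\gamma,y)=\big(\gamma-\nabla G_I(y)-2\rho y,\ y\big),\qquad\hat H_c(v)=h(v)+\langle c,v\rangle+\rho|v|^2.$$
Note that $\hat H_c$ does not depend on $I$.

**Lemma 4.2.** (i) *Let $(\gamma,w)$ be $I$-admissible, $|y-w|\le\delta$ and $(c,y)=S_I(\gamma,y)$. Then for every $v\in D$,*
$$\hat H_c(v)-\hat H_c(w)\ge G_I(w)-G_I(v)-\varepsilon+\rho\Big(1-\frac1{2\nu}\Big)|v-y|^2-\rho\Big(1+\frac1{2\nu}\Big)\delta^2.\tag{4.3}$$

(ii) *For each $I$, let $A_I$ be a compact set of $I$-admissible pairs, and put $U_I=A_I+(\{0\}\times B_\delta)$. If no point belongs to more than $\kappa$ of the sets $S_I(U_I)$, then*
$$\sum_I\operatorname{vol}(U_I)\le55\,\kappa\operatorname{vol}(Q)\operatorname{vol}(B_\delta).$$

*Proof.* (i) By the definition of $c$,
$$\hat H_c(v)-\hat H_c(w)=H_\gamma(v)-H_\gamma(w)-\langle\nabla G_I(y),v-w\rangle+\rho|v-y|^2-\rho|w-y|^2.$$
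Taylor's formula at $y$ gives
$$\langle\nabla G_I(y),v-w\rangle\le G_I(v)-G_I(w)+\frac{\rho}{2\nu}\big(|v-y|^2+|w-y|^2\big).$$
Since $H_\gamma(v)-H_\gamma(w)\ge-\varepsilon$, we obtain (4.3).

(ii) Let $(c,y)$ belong to the compact set $\Omega=\bigcup_IS_I(U_I)$, and take $I,\gamma,w$ as in (i). Then
$$|c-\gamma|\le\rho/\nu+2\rho(R+1)\le5L\rho=\sigma/\nu,$$
so $c\in(1+1/\nu)Q$.

For each $c$, fix a minimizer $v_c$ of $\hat H_c$ on $D$. With $v=v_c$, the left side of (4.3) is nonpositive, and $G_I(w)-G_I(v_c)\ge-\varepsilon$. Therefore
$$|y-v_c|^2\le\frac{2\nu+5}{2\nu-1}\,\delta^2\le\Big(1+\frac6\nu\Big)\delta^2.$$
Thus the fiber of $\Omega$ over $c$ lies in a single ball, common to all $I$. Since $m\le\nu$, Fubini's theorem gives
$$\operatorname{vol}(\Omega)\le\Big(1+\frac1\nu\Big)^m\Big(1+\frac6\nu\Big)^{m/2}\operatorname{vol}(Q)\operatorname{vol}(B_\delta)\le e^4\operatorname{vol}(Q)\operatorname{vol}(B_\delta).$$
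For fixed $y$, the map $S_I$ translates $\gamma$, so it preserves volume. Hence $\sum_I\operatorname{vol}(U_I)\le\kappa\operatorname{vol}(\Omega)$, and $e^4<55$. □

## 5 Polynomial bound via convexity

In a convex problem, relaxing constraints with zero multiplier preserves optimality. We use this to create slack, which makes the sheared sets disjoint. The weights are handled by a parametrization in the manner of Minty [11], which halves their contribution to the exponent.

**Theorem 5.1.** *Assume (A), (C) and (S), and let $(\beta,\gamma)$ be uniform on $[-\sigma,\sigma]^{q+m}$ with $0<\sigma\le1/L$. Then*
$$\mathbb E\,N\le100\left(\frac{45L^4\nu^3}{\sigma}\right)^{2n+r-1}.$$

*Proof.* Choose
$$a=\frac\sigma\nu,\qquad\delta^2=\frac{Ta}{8\rho}=\frac{\sigma}{8L\nu^3},\qquad\varepsilon=\frac{\rho\delta^2}{\nu}=\frac{\sigma^2}{40L^2\nu^5},\qquad\tau=\frac{\varepsilon}{20L^3\sqrt\nu}.$$

*Step 1: cells.* We say that $(x,w,z,\mu)\in M_I$ lies in the cell $(x_0,\xi)$ if
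$$|x-x_0|\le\tau/L,\qquad|z-\Pi f(x,w)-\xi|\le\sqrt\varepsilon.$$
The vector $z-\Pi f(x,w)$ lies in the affine hull of $Z$, within $3L^2\sqrt\nu$ of $\mathbf 1/r-\Pi f(0,0)$. So there is a deterministic family of cells, with $x_0\in X$, that covers all branches for all perturbations. Its size is at most
$$\Big(1+\frac{2L^2}{\tau}\Big)^n\Big(1+\frac{6L^2\sqrt\nu}{\sqrt\varepsilon}\Big)^{r-1}\le\Big(\frac{45L^4\nu^3}{\sigma}\Big)^{2n+r-1}.$$

Fix a cell. Let $P_I$ be the set of $(\beta,\gamma)\in[-\sigma,\sigma]^{q+m}$ for which $M_I$ has a point in this cell. It is compact by Proposition 3.2. It suffices to show that $\sum_I\mathbb P(P_I)\le100$.

*Step 2: admissible pairs.* Fix $b\in[-\sigma,\sigma+a]^q$ and put
$$D=\{v\in B_R:g(x_0,v)\le b+\tau\mathbf 1\},\qquad h(v)=\max_{z'\in Z}\Big\{\langle z',f(x_0,v)\rangle-\tfrac12|z'-\xi|^2\Big\}.$$
For each $I$, let $\beta^I=b-a\mathbf 1_{I^c}$. If $\beta^I\notin[-\sigma,\sigma]^q$, let $A_I=\emptyset$. Otherwise let $A_I$ be the compact set of pairs $(\gamma,w)$, with $\gamma\in Q$, such that some $(x,w,z,\mu)\in M_I(\beta^I,\gamma)$ lies in the cell.

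Take such a point. Replacing $x$ by $x_0$ changes each $f_i$ and $g_j$ by at most $\tau$. Hence
$$|g_j(x_0,w)-b_j|\le\tau\ \ (j\in I),\qquad g_j(x_0,w)\le b_j-a+\tau\ \ (j\notin I).\tag{5.1}$$
So $w\in D$, and $G_I(v)-G_I(w)\le2Tq\tau\le\varepsilon$ for all $v\in D$.

For $v\in D$ and $j\in I$ we have $g_j(x,v)\le\beta^I_j+2\tau$. The point $w$ minimizes the Lagrangian, and $\mu$ is supported on $I$. Lemma 2.2(ii) therefore gives
$$\langle z,f(x,w)\rangle+\langle\gamma,w\rangle\le\langle z,f(x,v)\rangle+\langle\gamma,v\rangle+8L^3\sqrt\nu\,\tau.\tag{5.2}$$
Passing from $z'=z$ to $z'=z+\zeta\in Z$ increases $\langle z',f(x,w)\rangle-\frac12|z'-\xi|^2$ by
$$\langle\zeta,\Pi f(x,w)-z+\xi\rangle-\tfrac12|\zeta|^2\le\varepsilon/2.$$
Consequently
$$h(w)\le\langle z,f(x,w)\rangle-\tfrac12|z-\xi|^2+\tau+\varepsilon/2,\qquad h(v)\ge\langle z,f(x,v)\rangle-\tfrac12|z-\xi|^2-\tau.$$
Together with (5.2), these give $H_\gamma(w)\le H_\gamma(v)+\varepsilon$. Thus every pair in $A_I$ is $I$-admissible.

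*Step 3: disjointness.* Suppose that $(c,y)\in S_I(U_I)\cap S_{I'}(U_{I'})$ with $I\ne I'$. Let $(\gamma,w)\in A_I$ and $(\gamma',w')\in A_{I'}$ be corresponding pairs. We may assume that $I\setminus I'\neq\emptyset$. By (5.1),
$$G_I(w)-G_I(w')\ge Ta-\varepsilon,\qquad G_{I'}(w')-G_{I'}(w)\ge-\varepsilon.$$
Apply (4.3) to $I$ with $v=w'$ and to $I'$ with $v=w$, and add. The left sides cancel, and we get
$$Ta\le4\varepsilon+3\rho\delta^2\le7\rho\delta^2.$$
This contradicts $Ta=8\rho\delta^2$.

*Step 4: integration.* If $(\beta^I,\gamma)\in P_I$, the fiber of $U_I$ over $\gamma$ contains a ball of radius $\delta$. Lemma 4.2(ii) with $\kappa=1$ gives
$$\sum_I\operatorname{vol}\{\gamma:(b-a\mathbf 1_{I^c},\gamma)\in P_I\}\le55\,(2\sigma)^m.$$
This also holds when $D$ is empty, since all $A_I$ are then empty. Integrating over $b\in[-\sigma,\sigma+a]^q$, we obtain
$$\sum_I\mathbb P(P_I)\le55\Big(1+\frac1{2\nu}\Big)^q<100.\qquad\square$$

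The next theorem shows that the exponent is optimal. Its second building block is a scaled Klee–Minty cube [9].

**Theorem 5.2.** *Fix $n\ge0$ and $r\ge1$ with $n+r\ge2$. For all sufficiently small $\sigma$ there is a problem satisfying (A), (C) and (S), with $\nu,L=O(\log(1/\sigma))$, such that*
$$N(\beta,\gamma)\ge\frac{c\,\sigma^{-(2n+r-1)}}{\log^{r-1}(1/\sigma)}\quad\text{for every }(\beta,\gamma)\in[-\sigma,\sigma]^{q+m}.$$
*The constant $c>0$ and the implied constants depend only on $n$ and $r$.*

*Proof.* Let $X=[0,1]^n$. We use one block of lower level variables for each $x_i$ and one for each of $z_1,\dots,z_{r-1}$. The blocks are disjoint. Constraints are written before perturbation.

*The block for $x_i$.* Choose $p$ with $2^p\le\sigma^{-2}<2^{p+1}$. Take smooth functions $s_1,\dots,s_p:\mathbb R\to[-1,1]$ with $|s_j'|\le4\cdot2^p$, such that $(s_1,\dots,s_p)$ visits every point of $\{-1,1\}^p$ on $[0,1]$. Impose $-1\le y_j\le0$ for $j=1,\dots,p$, and add to every objective the term
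$$3\sigma\sum_{j=1}^p\sqrt{\sigma^2+(y_j-3\sigma s_j(x_i))^2}.$$
This term is convex in $y$, and its gradient has norm $O(p)$. Since $3\sigma/\sqrt2>\sigma$, the unconstrained minimizer after perturbation satisfies $|y_j-3\sigma s_j(x_i)|<\sigma$. So the upper bound on $y_j$ is active when $s_j(x_i)=1$ and inactive when $s_j(x_i)=-1$. The block has at least $2^p$ active sets.

*The block for $z_i$.* Let $K$ be the largest integer with $4K2^K\sigma\le1$. The variables $y_0,\dots,y_K$ satisfy $-1\le y_j\le2$ and
$$y_j\le y_{j-1},\qquad y_j\le2^{1-j}-y_{j-1}\qquad(j=1,\dots,K).\tag{5.3}$$
Add $-3y_0-\sum_{j\ge1}2^{-j}y_j$ to every objective, and add a further $6ry_0$ to $f_i$. The point $y_0=1/2$, $y_j=-j/(2K)$ has slack at least $1/(2K)$ in all constraints of the block.

Select one constraint from each pair in (5.3). Solve the selected equations backwards from $y_K=2^{-K-1}$. By induction,
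$$2^{-K-1}\le y_j\le2^{-j}-2^{-K-1}.$$
So each unselected constraint in (5.3) has slack $2^{1-j}-2y_j\ge2^{-K}$. Now keep $y_0$ and solve the perturbed equations forwards. Each slack changes by at most $2K\sigma<2^{-K}$, so exactly the selected constraints are active.

Stationarity in $y_j$ for $j\ge1$ reads $\mu_j=2^{-j}-\gamma_j\pm\mu_{j+1}$, with $\mu_{K+1}=0$. Hence
$$0<2^{-K}-K\sigma\le\mu_j\le2.$$
Stationarity in $y_0$ reads $6rz_i=3-\gamma_0\pm\mu_1$, which gives $z_i\in[0,1/r]$. Thus all $2^K$ selections occur.

The weighted problem separates over the blocks, and $z_r=1-\sum_{i<r}z_i\ge0$. Therefore $N\ge2^{np+(r-1)K}$, which is the stated bound. Conditions (A), (C) and (S) hold with $L=O(\log(1/\sigma))$. □

## 6 Polynomial bound via linear independence

Without convexity, weighted sums miss efficient points, and relaxing an inactive constraint can destroy global optimality. We therefore use the scalarization of Pascoletti and Serafini [14], and we recover the branch from the multipliers.

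In a nonconvex problem the active set does not locate the solution, so we bound a finer quantity. For $\alpha>0$, take the least number of open balls of radius $\alpha$ that cover the projection of $M_I$ to the $(x,y)$-space, and let $N_\alpha$ be the sum of these numbers over $I$. Then $N\le N_\alpha$. By Proposition 3.2(i), $N_\alpha$ is upper semicontinuous in $(\beta,\gamma)$.

**Theorem 6.1.** *Assume (A), (H) and (LI), and let $0<\sigma\le1/L$. Fix $\beta\in[-\sigma,\sigma]^q$, and let $\gamma$ be uniform on $[-\sigma,\sigma]^m$. For $0<\alpha\le\sigma/(22L^6\nu^4)$,*
$$\mathbb E\,N_\alpha\le55\left(\frac{2700L^5\nu^5}{\sigma\alpha^2}\right)^{n+r-1}.$$
*In particular,*
$$\mathbb E\,N\le55\left(\frac{110L^6\nu^5}{\sigma}\right)^{3(n+r-1)}.$$

*Proof.* Choose
$$\delta=\frac\alpha3,\qquad\varepsilon=\frac{\rho\delta^2}{\nu},\qquad\tau=\frac{\varepsilon}{12L^2\nu}=\frac{\sigma\alpha^2}{540L^3\nu^3}.$$

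*Step 1: cells.* We now say that $(x,w,z,\mu)\in M_I$ lies in the cell $(x_0,\xi)$ if
$$|x-x_0|\le\tau/L,\qquad|\Pi f(x,w)-\xi|\le\tau.$$
The vector $\Pi f(x,w)$ is within $2L^2\sqrt\nu$ of $\Pi f(0,0)$. So a deterministic family of at most $(5L^2\sqrt\nu/\tau)^{n+r-1}$ cells, with $x_0\in X$, covers all branches.

Fix a cell and put
$$D=\{v\in B_R:g(x_0,v)\le\beta+\tau\mathbf 1\},\qquad h(v)=\max_i\{f_i(x_0,v)-\xi_i\}.$$
Let $A_I$ be the compact set of pairs $(\gamma,w)$, with $\gamma\in Q$, such that some $(x,w,z,\mu)\in M_I(\beta,\gamma)$ lies in the cell. Every such $w$ belongs to $D$, so we may assume $D\ne\emptyset$.

*Step 2: admissible pairs.* Take such a point and let $v\in D$. As before, $G_I(v)-G_I(w)\le2Tq\tau\le\varepsilon$.

Since $g(x,v)\le\beta+2\tau\mathbf 1$, Lemma 2.2(iv) gives a point $v'$, feasible at $x$, with $|v'-v|\le4\tau L\sqrt\nu$. As $w\in\psi(x)$, there is an index $i$ with
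$$f_i(x,v')+\langle\gamma,v'\rangle\ge f_i(x,w)+\langle\gamma,w\rangle.$$
Write $f(x,w)=\Pi f(x,w)+t\mathbf 1$. Every component of $f(x,w)-\xi$ is within $\tau$ of $t$. It follows that
$$H_\gamma(v)\ge t+\langle\gamma,w\rangle-2\tau-8L^2\nu\tau,\qquad H_\gamma(w)\le t+\langle\gamma,w\rangle+2\tau.$$
Hence $H_\gamma(w)\le H_\gamma(v)+\varepsilon$, and $(\gamma,w)$ is $I$-admissible.

*Step 3: overlap.* Fix $(c,y)$ and suppose that it belongs to $S_I(U_I)$. Let $(x,w,z,\mu)\in M_I(\beta,\gamma)$ be a corresponding point. Then $|(x,w)-(x_0,y)|\le2\delta$, and $2L\delta\le1/L$. Therefore $g(x_0,y)\le(2/L)\mathbf 1$ and
$$I\subset J:=\{j:g_j(x_0,y)\ge-2/L\}.$$
If $J$ is empty, so is $I$. Otherwise let $V$ be the matrix with columns $\nabla_yg_j(x_0,y)$, $j\in J$. By (LI), its pseudoinverse $V^+$ is a left inverse of norm at most $L$. Define the affine map
$$\lambda(z')=-V^+\Big(c+2\rho y+\sum_iz_i'\nabla_yf_i(x_0,y)\Big).$$
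Within the fixed cell, $J$ and $\lambda(\cdot)$ depend only on $(c,y)$.

Substitute $\gamma=c+2\rho y+\nabla G_I(y)$ into (2.1) at $(x,w)$, and move all gradients to $(x_0,y)$. By (A), (H) and Lemma 2.2(iii), the error is at most $2L\delta(1+2L^2\nu)\le6L^3\nu\delta$. Applying $V^+$, we get
$$\big|(\mu+T\mathbf 1_I)_J-\lambda(z)\big|\le6L^4\nu\delta\le\frac{\sigma}{11L^2\nu^3}<\frac T2.$$
Thus $\lambda_j(z)>T/2$ for $j\in I$, and $\lambda_j(z)<T/2$ for $j\in J\setminus I$. So $I$ is determined by a sign vector, without zero entries, of at most $q$ affine functions on the affine hull of $Z$. Consequently $(c,y)$ belongs to at most $\nu^{r-1}$ of the sets $S_I(U_I)$.

*Step 4: covering.* For given $\gamma$, let $W_I=\{w:(\gamma,w)\in A_I\}$. A maximal subset of $W_I$ with pairwise distances greater than $2\delta$ has at most $\operatorname{vol}(W_I+B_\delta)/\operatorname{vol}(B_\delta)$ elements. Take the open balls of radius $\alpha=3\delta$ about $(x_0,w)$, for $w$ in this subset. They cover the projection of the part of $M_I$ that lies in the cell.

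By Lemma 4.2(ii), the expected number of these balls, summed over $I$, is at most $55\nu^{r-1}$. Summing over the cells gives the first bound. The choice $\alpha=\sigma/(22L^6\nu^4)$ gives the second. □

**Remark 6.2.** For fixed $n$ and $r$, Theorem 6.1 gives a list of pairs, each consisting of a point and an active set, whose expected length is polynomial in $\nu$, $L$, $1/\sigma$ and $1/\alpha$. Every feasible point of (1.1) lies within $\alpha$ of a listed point and has exactly the active set paired with it.

**Remark 6.3.** Some coordinates of $y$ may be required to be integers. In that case, take the gradients in (2.1) and (LI) with respect to the continuous coordinates, and keep assuming (A), (H) and (LI) for all real $y$. Lemma 4.2 allows any compact $D$, while Lemma 2.2 and Step 3 use only the continuous coordinates. So Theorem 6.1 remains valid. Since $\alpha<1/2$, it then bounds the expected number of pairs of an integer assignment and an active set.

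It remains to ask whether (LI) can be replaced by the Slater condition (S). The answer is no. Our example uses staircases at many scales, in the spirit of Whitney's function with a large set of critical values [19].

**Theorem 6.4.** *There is an absolute constant $C$ with the following property. For every $p\ge1$ there is a problem with $n=r=1$, $m=p^2+2p$ and $q=2p+1$ that satisfies (A), (H) and (S) with $L=Cp^2$, and*
$$N(\beta,\gamma)\ge2^p\quad\text{for every }(\beta,\gamma)\in[-1/L,1/L]^{q+m}.$$

*Proof.* Let $X=[0,1]$. Fix a smooth nondecreasing function $\Phi$ with $\Phi(\theta+1)=\Phi(\theta)+1$ and $\Phi=0$ on $[-1/4,1/4]$. Fix a smooth $1$-periodic function $W\ge0$ with $W(0)=0$, and with $W(\theta)\ge4$ whenever $\operatorname{dist}(\theta,\mathbb Z)\ge1/4$. Let $C_0\ge\max\{1,\sup|\Phi''|\}$ and $\eta=1/(240p)$. We take $C$ so large that $1/L\le\eta/(2C_0)$.

*One block.* For $1\le K\le2p$ and $y\in\mathbb R^K$, put
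$$u(y)=\sum_{k=1}^K4^{-k}\Phi(2^ky_k),\qquad E(y)=\sum_{k=1}^K4^{-k}W(2^ky_k).$$
The gradients and Hessians of $u$ and $E$ are bounded independently of $K$. The block has variables $(y,t)$, objective $t+E(y)+(\eta-C_0)|y|^2$, and two constraints
$$\pm(u(y)-x)+C_0|y|^2-t\le\beta^\pm.\tag{6.1}$$
Both constraints are convex in $(y,t)$.

Let $\gamma_0$ and $\gamma$ be the perturbations of the coefficients of $t$ and $y$. Minimizing over $t$ leaves, up to a constant, the coercive function
$$\lambda|u(y)-s|+E(y)+\eta'|y-y^*|^2,\tag{6.2}$$
where
$$\lambda=1+\gamma_0,\qquad s=x+\frac{\beta^+-\beta^-}{2},\qquad\eta'=\eta+C_0\gamma_0,\qquad y^*=-\frac{\gamma}{2\eta'}.$$
Here $\lambda\in[1/2,3/2]$, $s\in[-1,2]$, $\eta'\in[\eta/2,3\eta/2]$ and $|y_k^*|\le1/2$. If $u(y)\ne s$, exactly one constraint in (6.1) is active, namely the one with the sign of $u(y)-s$.

Let $y$ minimize (6.2). Put $\theta_k=2^ky_k$, $d_k=2^k(y_k-y_k^*)$ and $\ell=4^{-K}$. The last term of (6.2) equals $\eta'\sum_k4^{-k}d_k^2$. We make three comparisons.

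(a) *Each $\theta_k$ is within $1/4$ of an integer.* Otherwise, replace $\theta_k$ by whichever of the two adjacent integers is closer to $2^ky_k^*$. Then $W(\theta_k)$ falls by at least $4$, $\Phi(\theta_k)$ changes by at most $1$, and $d_k^2$ grows by at most $1$. Since $\lambda+\eta'<4$, this decreases (6.2), which is impossible. In particular, $u(y)\in\ell\mathbb Z$ and $|\Phi(\theta_k)-\theta_k|\le1/4$.

(b) *We have $|d_{k+1}-d_k|\le5/2$.* Replacing $(\theta_k,\theta_{k+1})$ by $(\theta_k\mp1,\theta_{k+1}\pm4)$ leaves $u$ and $E$ unchanged. It changes (6.2) by $\eta'4^{-k}\big(5\pm2(d_{k+1}-d_k)\big)$, which must be nonnegative.

(c) *We have $|u(y)-s|\le3\ell/4$.* Suppose that $u(y)-s>3\ell/4$. Replacing $\theta_K$ by $\theta_K-1$ lowers $|u-s|$ by at least $\ell/2$. Minimality gives $\eta'(1-2d_K)\ge\lambda/2$, so $d_K\le1/2-20p$. By (b), $d_k\le-14$ for all $k$. Then (a) yields
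$$u(y)\le\sum_k4^{-k}\Big(d_k+\frac14\Big)+\sum_k2^{-k}y_k^*<-2<s,$$
a contradiction. If $u(y)-s<-3\ell/4$, the symmetric argument gives $u(y)>2\ge s$, again a contradiction.

By (a) and (c),
$$u(y)<s\ \text{ if }s\in\ell\mathbb Z+(0,\ell/4),\qquad u(y)>s\ \text{ if }s\in\ell\mathbb Z+(-\ell/4,0).\tag{6.3}$$
So every open interval of values of $x$ of length at least $2\ell$ contains an open interval of length $\ell/4$ on which a prescribed constraint in (6.1) is the only active one.

*All blocks.* Take $p$ blocks on disjoint variables, with $K=2j$ in block $j$, and add their objectives. Block $j$ has $\ell_j=16^{-j}$, and $\ell_j/4\ge2\ell_{j+1}$. By nesting intervals, we realize each of the $2^p$ choices of active constraints at some $x\in[0,1]$.

Comparison with $y=0$ in (6.2) shows that $|y|^2$ and $|t|$ are $O(p)$ at every minimizer of a block. Hence there is $R_0=O(p^2)$ such that all minimizers of the combined problem have norm at most $R_0-1$. We choose $R_0$ so that the same holds for the point with $(y,t)=(0,2)$ in every block.

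Finally add the constraint $|Y|^2-R_0^2\le\beta_0$ on the vector $Y$ of all lower level variables. It is inactive at the minimizers and does not change them. At the point just described, every constraint function is at most $-1$. Thus (A), (H) and (S) hold with $R=R_0+1$ and $L=Cp^2$ for large $C$. By Lemma 2.2(i), the $2^p$ active sets give $2^p$ nonempty branches. □

## 7 Conclusions

For fixed numbers of upper level variables and lower level objectives, a small random perturbation leaves, in expectation, polynomially many branches of the KKT reformulation that contain feasible points of BMOP. With the bounds of Definition 2.1, this holds for nonlinear convex followers under a uniform Slater condition, and for nonconvex followers under uniform linear independence. It fails for nonconvex followers under the Slater condition alone.

These results concern the size of the perturbed problem's decomposition. They do not give an algorithm for finding the branches, and a nonconvex lower level is NP-hard in general even for one value of $x$. The exponent of $1/\sigma$ is optimal in the convex case, but we do not know the optimal exponent in Theorem 6.1. The third derivatives in Theorem 6.4 are exponentially large, and we do not know how large $\mathbb EN$ can be under (S) when they too are bounded by $L$.

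## References

[1] G.B. Allende and G. Still, Solving bilevel programs with the KKT-approach, *Math. Program.* 138 (2013) 309–332.

[2] E. Bach, A.E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by-the-book, arXiv:2510.21613.

[3] E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.

[4] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* 35 (2006) 855–881.

[5] A.E. Black and L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628.

[6] S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, *Math. Program.* 131 (2012) 37–48.

[7] S. Dempe and P. Mehlitz, Semivectorial bilevel programming versus scalar bilevel programming, *Optimization* 69 (2020) 657–679.

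[8] J.A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, in *Proc. 48th IEEE FOCS*, 2007.

[9] V. Klee and G.J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, 1972, pp. 159–175.

[10] G. Li, Z. Wan and X. Zhao, Optimality conditions for bilevel optimization problem with both levels problems being multiobjective, *Pac. J. Optim.* 13 (2017) 421–441.

[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[12] A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts, *SIAM J. Comput.* 41 (2012) 1266–1284.

[13] K.G. Murty, Computational complexity of parametric linear programming, *Math. Program.* 19 (1980) 213–219.

[14] A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, *J. Optim. Theory Appl.* 42 (1984) 499–524.

[15] H. Röglin and S.-H. Teng, Smoothed analysis of multiobjective optimization, in *Proc. 50th IEEE FOCS*, 2009.

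[16] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004) 385–463.

[17] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979) 425–430.

[18] N. Sugishita and M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

[19] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.
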